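\documentclass[reqno,10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rmk}[Thm]{Remark}
\newcommand{\hnu}{\hat\nu}
\newcommand{\hq}{\hat q}
\newcommand{\bu}{\bar u}
\newcommand{\brho}{\bar\rho}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\sfL}{\mathsf L}
\newcommand{\sfD}{\mathsf D}
\newcommand{\sfI}{\mathsf I}
\newcommand{\sfJ}{\mathsf J}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}

\title[Worst-case resolution for viscosity identification]{The Worst-Case Resolution for Viscosity Identification in the Periodic 2D Navier-Stokes Equations}
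\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many Fourier modes of a two-dimensional periodic Navier--Stokes flow must be observed, in the worst case, to tell the viscosity $\nu$ from $(1+\rho)\nu$. The force is known and steady, the observations are noise-free, and the initial state is unknown. Fix $\rho>0$ and let the force range over any closed $L^2$-ball of positive radius that does not contain zero. We prove that the critical wavenumber is of exact order $\nu^{-3/4}$ as $\nu\to0$, that is, $G^{3/8}$ in terms of the Grashof number. This lies well below the detectability regime of nudging-based identification, and no excitation hypothesis on the flow is needed. The upper bound combines a Lyapunov functional for two flows of different viscosity with a cancellation in the nonlinearity. For the lower bound we construct, near every force, a $\nu$-dependent force for which the two viscosities have stationary solutions with identical, order-one observations. For smooth time-dependent forces on a unit time window, with bounded initial enstrophy and observed enstrophy bounded below, the critical wavenumber is of order $\nu^{-1/2}$.
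\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sect:intro}

The coefficients of a fluid model are usually inferred from measurements that resolve only the larger scales of the flow. The unresolved scales exert a stress on the resolved ones, and this stress can resemble molecular friction. An observer may therefore attribute to viscosity what is really the work of motions too small to see. This paper is concerned with the resolution at which that confusion becomes impossible.

We consider the two-dimensional Navier-Stokes equations for mean-free velocity fields on $\TT^2=\RR^2/(2\pi\ZZ)^2$,
\begin{align}\label{eq:nse}
\partial_tu+\nu Au+B(u,u)=f,
\end{align}
where $A$ is the Stokes operator, $B(u,v)=P_\sigma(u\cdot\nabla)v$, and $P_\sigma$ is the Leray projection. One is given $f$ and the time series $\{P_Nu(t)\}_{0\le t\le\tau}$, where $P_N$ projects onto wavenumbers $|k|\le N$. Neither $\nu$ nor $u(0)$ is known.

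Carlson, Hudson, and Larios \cite{CHL} proposed to recover $\nu$ by means of the nudging filter of \cite{AOT},
\begin{align}\label{eq:nudge}
\partial_tv+\hnu Av+B(v,v)=f-\mu P_N(v-u).
\end{align}
Martinez, Strikwerda, and Wan \cite{MSW} recently developed an excitation theory for the associated loss $\sfJ=\frac12\int_0^\tau|P_N(v-u)|^2\,dt$. Their analysis takes place in the \emph{detectability regime} $N\gtrsim\nu^{-1}\sup_t\|\nabla u\|_{L^2}$, where the filter reconstructs the entire state, and they show that detectability does not imply identifiability. We take up the converse question: how much of this resolution does the viscosity alone require?

The question can be posed without reference to an algorithm. We call $\nu$ and $\hnu$ \emph{$N$-indistinguishable for $f$} if there are strong solutions $u,v$ of \eqref{eq:nse}, with force $f$ and viscosities $\nu,\hnu$ respectively, such that
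\begin{align}\label{eq:same}
P_Nu(t)=P_Nv(t),\qquad 0\le t\le\tau,
\end{align}
for some $\tau>0$. No bound is imposed on the initial data. Note that \eqref{eq:same} holds exactly when $v$ solves \eqref{eq:nudge} with $\sfJ=0$, whatever the value of $\mu$.

\subsection{Main Results}
Fix a steady force $f_0$, a radius $0<r<\|f_0\|_{L^2}$, and a relative gap $\rho>0$. Define the critical resolution
\begin{align}\label{def:Nstar}
N_*(\nu):=\sup\left\{N:\ \begin{aligned}&\nu\text{ and }(1+\rho)\nu\text{ are $N$-indistinguishable}\\&\text{for some steady $f$ with }\|f-f_0\|_{L^2}\le r\end{aligned}\right\}.
\end{align}
Our main result (Theorem \ref{thm:main}) is that, for every such $f_0,r,\rho$ and all small $\nu$,
\begin{align}\label{eq:main}
c\,\nu^{-3/4}\le N_*(\nu)\le C\,\nu^{-3/4},
\end{align}
where $c,C>0$ depend on $f_0,r,\rho$. With $G=\|f_0\|_{L^2}/\nu^2$, this reads $N_*\sim G^{3/8}$.

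The upper bound is a case of Theorem \ref{thm:upper}. If $f\neq0$ is steady and belongs to $H^s$ with $0\le s\le1$, if $\nu^2\le\|f\|_{H^s}$, and if $\nu<\hnu$ are $N$-indistinguishable, then
\begin{align}\label{eq:law}
\min\{\nu,\hnu-\nu\}\le C\left(\frac{\|f\|_{H^s}}{\|f\|_{H^{-1}}}\right)^{2}\|f\|_{H^s}^{1/2}\,N^{-(4+2s)/3}.
\end{align}
The power of $N$ is optimal for each such $s$.

We point out three consequences. (1) Fixed relative accuracy in the viscosity is reached well before detectability. For the forces in \eqref{def:Nstar} and $\nu\le1$, testing \eqref{eq:nse} against a fixed smooth field gives $\sup_{t\geq0}\|u\|_{L^2}\gtrsim1$, so the detectability regime demands at least $N\gtrsim\nu^{-1}$. (2) No excitation condition on the trajectory appears in \eqref{eq:law}; the constant is computed from the force. (3) Below $c\nu^{-3/4}$, a strong observed signal does not ensure identifiability. Our examples are stationary, their observations are of order one, and $\sfJ$ vanishes at the wrong viscosity for every $\mu$ and $\tau$.

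Section \ref{sect:window} gives two complements. For time-dependent forces on a unit window, with bounds on the initial enstrophy and on the force in $H^1$, and with observed enstrophy bounded below, an explicit estimator has error $O(N^{-2})$. The resulting threshold $\nu^{-1/2}$ is sharp, even if the force and the reference flow are bounded in an arbitrarily high Sobolev norm (Theorem \ref{thm:window}). For a steady force in a single eigenspace of $A$, a resolution independent of $\nu$ gives fixed relative accuracy (Proposition \ref{prop:shell}). Hence \eqref{eq:main} can fail when $r=0$.

\subsection{Data Assimilation, Inverse Problems, and Turbulence}

\subsubsection{Data assimilation}
Detectability goes back to the determining modes of Foias and Prodi \cite{FP}, for which Jones and Titi \cite{JT} showed that $N\gtrsim G^{1/2}$ suffices. Martinez \cite{Martinez} proved convergence of the scheme of \cite{CHL} under a non-degeneracy condition. In \cite[Remark 3.9]{Martinez} he notes the gap between the resolution that the analysis requires and the dissipative cut-off $G^{1/4}$. The steady problem is treated by Rebholz, Reyes, and Whitehead \cite{RRW}. In these works, as in \cite{MSW}, the parameter error is controlled through synchronization of states. Our argument does not use synchronization.

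\subsubsection{Inverse problems}
The closest uniqueness result is that of Biswas and Hudson \cite[Theorem 5.2]{BH}. It gives exact uniqueness for trajectories on the attractor, under hypotheses that include the detectability condition and nonzero observations. Our conclusion is weaker than exact uniqueness, but it holds at a much lower resolution, which is optimal for it. The example of non-identifiability in \cite[Section 4.2]{MSW} is a Kolmogorov flow whose observations vanish identically. For stochastic forcing, spectral estimators were studied in the limit $N\to\infty$ by Cialenco and Glatt-Holtz \cite{CGH}; the estimator in Section \ref{sect:window} is a deterministic relative of theirs.

\subsubsection{Turbulence}
The wavenumbers $\nu^{-3/4}$ and $\nu^{-1/2}$ scale like the dissipation wavenumbers of Kolmogorov and of Kraichnan \cite{Kraichnan}, although no cascade is assumed here. Several of our tools come from the mathematical study of turbulence. Generating a prescribed stress by fast waves is the basic step of convex integration \cite{DS}, where one also finds planar waves of equal wavelength \cite{CDS} and phases carried by the coarse flow \cite{Isett}. Here the waves must serve two viscosities and a single force at once, and the error is removed by one linear solve. The cancellation used in that solve is the absence of a first-order mean response, familiar from the theory of eddy viscosity \cite{DuF}. Lemma \ref{lem:null} is in the spirit of Delort's bounded kernel \cite{Delort}, and we test against a smoothed force as in \cite{DoF}.

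\section{Mathematical Preliminaries}\label{sect:prelim}

Let $H$ be the space of mean-free, divergence-free fields in $L^2(\TT^2)$, with norm $|\cdot|$ and inner product $(\cdot,\cdot)$. All forces take values in $H$, and $P_\sigma$ is the orthogonal projection onto $H$. We write $|\cdot|_p$ for the $L^p$ norm and $\|\cdot\|_s$ for the $H^s$ norm with Fourier weight $\max\{1,|k|\}^s$. The space $V=H\cap H^1$ has norm $\|\cdot\|=\|\cdot\|_1$, and its dual $V^*$ has norm $\|\cdot\|_*=\|\cdot\|_{-1}$. We put $Q_N=I-P_N$ and, for a steady force,
\[
F_s:=\|f\|_s,\qquad F_*:=\|f\|_*.
\]

Let $\nabla^\perp=(-\partial_y,\partial_x)$ and $\{\psi,\chi\}=\nabla^\perp\psi\cdot\nabla\chi$, and let $\nabla^s\ph$ be the symmetric part of $\nabla\ph$. For $w=\nabla^\perp\psi$ and $m=\nabla^\perp\chi$, we have
\begin{align}\label{eq:DB}
\begin{split}
DB(w)m&:=B(w,m)+B(m,w)=P_\sigma\nabla\cdot(w\otimes m+m\otimes w),\\
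\curl DB(w)m&=J(\psi,\chi):=\{\psi,\Delta\chi\}+\{\chi,\Delta\psi\}.
\end{split}
\end{align}

\subsection{Well-posedness}
The following facts are classical; see \cite{CF}.

\begin{Thm}\label{thm:nse}
Let $u(0)\in V$ and $f\in L^\infty(0,\infty;H)$. Then \eqref{eq:nse} has a unique strong solution. It is bounded in $V$ for $t\geq0$ and satisfies
\begin{align}\label{eq:balances}
\frac12\frac d{dt}|u|^2+\nu\|u\|^2=(f,u),\qquad \frac12\frac d{dt}\|u\|^2+\nu|Au|^2=(f,Au).
\end{align}
If $f$ is steady, then $u$ is a real-analytic function of $t>0$ with values in $D(A)$.
\end{Thm}

In particular, for a steady force, \eqref{eq:same} implies $P_Nu(t)=P_Nv(t)$ for all $t\ge0$.

\subsection{Oscillatory functions}
A \emph{phase} on an open set $O\subset\TT^2$ is a smooth map $\phi:O\to\RR/2\pi\ZZ$ without critical points. Throughout, $K$ is a positive integer.

\begin{Lem}\label{lem:osc}
Let $\phi$ be a phase on $O$, and let $a$ range over a bounded subset of $C_c^\infty(O)$. For every sufficiently small $c>0$:
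\begin{enumerate}
\item $P_{2cK}(ae^{iK\phi})=O(K^{-n})$ in $C^j$, for all $j,n\ge0$;
\item if $h=P_{cK}h$, then $\|ahe^{iK\phi}\|_j\le C_jK^j|h|$ for every $j\in\ZZ$.
\end{enumerate}
\end{Lem}

\begin{proof}
Take $4c\le|\nabla\phi|$ on the common support. For $|k|\le2cK$ we have $|K\nabla\phi-k|\ge2cK$ there, and (1) follows by repeated integration by parts. For $j\ge0$, (2) follows from the Leibniz rule. For $j<0$, use (1) and the fact that $h\,Q_{2cK}(ae^{iK\phi})$ has no frequencies in $|k|\le cK$.
\end{proof}

Direct differentiation also gives
\begin{align}\label{eq:interact}
J(ae^{iK\phi},a'e^{iK\phi'})=e^{iK(\phi+\phi')}\left[K^4aa'\{\phi,\phi'\}\left(|\nabla\phi'|^2-|\nabla\phi|^2\right)+O(K^3)\right],
\end{align}
where the remainder is $O(K^3)$ in every $C^j$. The leading term vanishes if $\nabla\phi$ and $\nabla\phi'$ are parallel or have the same length.

\section{Model Error Analysis without Detectability}\label{sect:error}

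In this section, $0\le s\le1$, $N\geq1$, and $f\in H\cap H^s$ is steady. We let $u,v$ be strong solutions with viscosities $\nu<\hnu$ such that $P_Nu=P_Nv$ for all $t\ge0$, and we write
\[
\Delta\nu:=\hnu-\nu,\qquad d:=\min\{\nu,\Delta\nu\},\qquad p:=P_Nu,\qquad q:=Q_Nu,\qquad \hq:=Q_Nv.
\]

\subsection{A Lyapunov functional for two viscosities}
The observed modes of the two flows receive the same energy from the force but dissipate it at different rates. Only the unobserved modes can make up the difference, and these are limited by the enstrophy balance. The following functional expresses this:
\begin{align}\label{def:L}
\sfL:=|v|^2-|u|^2+2N^{-2}\|u\|^2\ \ge\ |\hq|^2+N^{-2}\|u\|^2.
\end{align}
The inequality holds because $|v|^2-|u|^2=|\hq|^2-|q|^2$ and $|q|\le N^{-1}\|u\|$.

\begin{Lem}\label{lem:L}
We have $\limsup_{t\to\infty}\sfL(t)\le18F_s^2d^{-2}N^{-4-2s}$.
\end{Lem}

\begin{proof}
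By \eqref{eq:balances},
\[
\frac12\frac{d\sfL}{dt}+\Delta\nu\|p\|^2+\hnu\|\hq\|^2-\nu\|q\|^2+\frac{2\nu}{N^2}|Au|^2=(f,\hq)+(f,(2N^{-2}A-I)q)+\frac2{N^2}(f,Ap).
\]
Let $X^2=\|p\|^2+\|\hq\|^2+N^{-2}|Aq|^2$. Since $\|q\|\le N^{-1}|Aq|$, the viscous terms sum to at least $dX^2$. The right-hand side is at most
\[
F_sN^{-1-s}\left(\|\hq\|+2N^{-1}|Aq|+2\|p\|\right)\le3F_sN^{-1-s}X,
\]
where $s\le1$ is used in the last term. Young's inequality and $\sfL\le2N^{-2}X^2$ give
\[
\sfL'+\tfrac12dN^2\sfL\le9F_s^2d^{-1}N^{-2-2s},
\]
and Gr\"onwall's inequality concludes the proof.
\end{proof}

\subsection{A cancellation estimate}
We will see that the large scales of $u$ solve a Stokes problem driven by the unobserved stress, which $\sfL$ controls only in $L^1$. This fails by a logarithm to control their energy. It does control their nonlinear term.

\begin{Lem}\label{lem:null}
Let $R\in L^1$ be a symmetric matrix field, $M>0$, and $z=A^{-1}P_MP_\sigma\nabla\cdot R$. Then
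\[
|(B(z,z),\ph)|\le C|R|_1^2\|\ph\|_3
\]
for all $\ph\in H\cap H^3$, with $C$ an absolute constant.
\end{Lem}

\begin{proof}
For a symmetric matrix $E$, put $\Gamma_E(k)=|k|^{-4}(k^\perp\cdot Ek)k^\perp$. This function is odd and homogeneous of degree $-1$. The Fourier coefficients of $z$ are
\[
z_k=\frac{i}{(2\pi)^2}\int\Gamma_{R(x)}(k)e^{-ik\cdot x}\,dx,\qquad0<|k|\le M.
\]
Insert these into $(B(z,z),\ph)=-\int z\cdot(\nabla^s\ph)z\,dx$. Since $\sum_l|l|\log(2+|l|)|\ph_l|\le C\|\ph\|_3$, it suffices to prove
\begin{align}\label{est:kernel}
\Bigg|\sum_{0<|k|,|k+l|\le M}\Gamma_E(k)\cdot D\,\Gamma_{E'}(k+l)\,e^{ik\cdot y}\Bigg|\le C\log(2+|l|)
\end{align}
for $l\ne0$, $y\in[-\pi,\pi]^2$, and symmetric matrices $E,E',D$ of norm at most one, with $D$ trace-free.

We compare this sum with the one obtained by setting $l=0$. In either sum, the terms with $|k|\le2|l|$ contribute $O(\log(2+|l|))$. For $|k|>2|l|$, corresponding summands differ by $O(|l||k|^{-3})$, which sums to $O(1)$. Terms with $|k|>2|l|$ that occur in only one sum have $2M/3<|k|\le M$, and also contribute $O(1)$. It remains to bound $\sum_{0<|k|\le M}\Omega(k)e^{ik\cdot y}$ uniformly, where
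\[
\Omega(k)=|k|^{-8}(k^\perp\cdot Ek)(k^\perp\cdot E'k)(k^\perp\cdot Dk^\perp).
\]
Each of the three quadratic factors changes sign under $k\mapsto k^\perp$. Hence $\Omega(k^\perp)=-\Omega(k)$.

Let $\eta_j$ be a smooth radial dyadic partition of unity, and let $S_j(y)=\sum_k\eta_j(k)\Omega(k)e^{ik\cdot y}$. The lattice is invariant under $k\mapsto k^\perp$, so $S_j(0)=0$ and $|S_j(y)|\le C2^j|y|$. One summation by parts gives $|S_j(y)|\le C(2^j|y|)^{-1}$. Therefore $\sum_j|S_j(y)|\le C$. Only boundedly many blocks are cut by the circle $|k|=M$, and $\sum_k\eta_j|\Omega|\le C$ for each of them. This proves \eqref{est:kernel}.
\end{proof}

\subsection{Identifiability theorem}

\begin{Thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $0\le s\le1$ and $N\ge1$, let $f\in H\cap H^s$ be steady and nonzero, and let $0<\nu<\hnu$ with $\nu^2\le F_s$. If $\nu$ and $\hnu$ are $N$-indistinguishable for $f$, then
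\[
\min\{\nu,\hnu-\nu\}\le C(F_s/F_*)^2F_s^{1/2}N^{-(4+2s)/3}.
\]
\end{Thm}

\begin{proof}
By the scaling $(u(t),\nu,f)\mapsto(\alpha u(\alpha t),\alpha\nu,\alpha^2f)$, we may assume $F_s=1$, so that $d\le\nu\le1$. By Theorem \ref{thm:nse}, the observations agree for all $t\ge0$. Put $Y=d^{-3}N^{-4-2s}$. Lemma \ref{lem:L} gives $\sfL\le19dY$ for large $t$.

Let $M=N/2$, $z=P_Mu$, $u'=u-z$, and $v'=v-z$. The product $z\otimes(v-u)$ has no frequencies in $|k|\le M$. Subtracting the two equations and applying $P_M$ therefore yields
\[
Az=P_MP_\sigma\nabla\cdot R,\qquad R=\frac{u'\otimes u'-v'\otimes v'}{\Delta\nu}.
\]
By \eqref{def:L}, $|u'|^2\le4\sfL$ and $|u'|^2+|v'|^2\le2|u'|^2+|\hq|^2\le8\sfL$. Thus $|R|_1\le CY$ for large $t$.

Let $\ph=A^{-2}f$, so that $\|\ph\|_3=F_*$. We have
\[
|(u,A\ph)|\le|R|_1|\nabla P_M\ph|_\infty+|u'||A\ph|\le CF_*(Y+Y^{1/2}).
\]
Moreover, since multiplication by an $H^2$ function is bounded on $H^1$,
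\[
|(B(u,u)-B(z,z),\ph)|=|(u',(\nabla^s\ph)(u+z))|\le C\|u'\|_*\|\ph\|_3\|u\|\le CF_*N^{-2}\|u\|^2\le CF_*Y.
\]
Lemma \ref{lem:null} gives $|(B(z,z),\ph)|\le CF_*Y^2$.

Now test \eqref{eq:nse} with $\ph$ and average over a long time interval. The time derivative drops out in the limit because $u$ is bounded, and we obtain $|A^{-1}f|^2\le CF_*(Y^2+Y^{1/2})$. By interpolation, $F_*^2\le|A^{-1}f||f|\le|A^{-1}f|$. Hence $F_*^3\le C(Y^2+Y^{1/2})$. Since $F_*\le1$, this implies $Y\ge cF_*^6$, which is the assertion.
\end{proof}

\section{On the Sharpness of the Resolution Threshold}\label{sect:sharp}

Fix $\rho>0$, and put $\hnu=(1+\rho)\nu$ and $\brho=1+\rho/2$. The fields $u=m-w/2$ and $v=m+w/2$ are stationary solutions with viscosities $\nu,\hnu$ and a common force if and only if
\begin{align}\label{eq:pair}
\rho\nu Am+DB(w)m+\brho\nu Aw=0.
\end{align}
For given $w$, this is a \emph{linear} elliptic equation for $m$. We choose $w$ among the unobserved modes, solve for $m$, and read off $f=\nu Au+B(u,u)$. The difficulty is to keep $f$ under control.

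The scaling is as follows. To offset a viscous stress of size $\nu$, waves must have amplitude $\nu^{1/2}$. Maintaining them against viscosity at frequency $K$ takes a force of size $\nu^{3/2}K^2$, which is bounded when $K\lesssim\nu^{-3/4}$. Their advection by the large-scale flow would take a much larger force, of size $\nu^{1/2}K$, unless their crests follow the streamlines. The next definition imposes this.

\subsection{Admissible flows}

\begin{Def}\label{def:adm}
A smooth field $\bu\in V$ is \emph{admissible} if there are finitely many phases $\theta_j$ on open sets $O_j$, and real functions $\beta_j\in C_c^\infty(O_j)$, $j=0,1,\dots$, such that, with $T_j=\nabla^\perp\theta_j$:
\begin{enumerate}
\item $O_0=\TT^2$, $\beta_0>0$, and $\bu\cdot\nabla\theta_0=0$, while $\bu=0$ on $O_j$ for $j\ge1$;
\item for $j\ne l$, the vectors $T_j,T_l$ have equal length and are not parallel at each point of $O_j\cap O_l$;
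\item $A\bu=P_\sigma\nabla\cdot\sum_j\beta_j^2\,T_j\otimes T_j$.
\end{enumerate}
It is \emph{simple} if only the phase $\theta_0$ is needed.
\end{Def}

Write $\Lambda=\nu K^2$. Let $\eps=\nu^{1/2}$ if $\bu$ is simple, and $\eps=\nu^{1/2}+\Lambda^{-1/2}$ otherwise.

\begin{Prop}\label{prop:pair}
Let $\bu$ be admissible. There are constants $c>0$, $\Lambda_0\ge1$, and $C_s$ for $s\ge0$, depending on $\bu$ and $\rho$, such that the following holds whenever $\nu\le1$ and $\Lambda\ge\Lambda_0$. There are a smooth steady force $f$ and smooth stationary solutions $u,v$, with viscosities $\nu$ and $(1+\rho)\nu$, for which
\[
P_{cK}u=P_{cK}v,\qquad|u-\bu|\le C_0\nu^{1/2},\qquad\|f-B(\bu,\bu)\|_s\le C_s\left(\nu^{3/2}K^2+\eps\right)K^s.
\]
\end{Prop}

The proof occupies the next two subsections. We assume $\nu\le1\le\Lambda$, so that $K^{-1}\le\nu^{1/2}\le\eps\le2$. All constants are independent of $\nu$ and $K$. We put $\lambda_j=|T_j|^2$ and $\bu=\nabla^\perp\bar\psi$. By (2), the functions $2\theta_j$ and $\theta_j\pm\theta_l$, $j\ne l$, are phases where they are defined; we call them the \emph{secondary phases}. We fix $c$ so that Lemma \ref{lem:osc} applies to all these phases on the corresponding supports.

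\subsection{Residual estimates}
We first choose real amplitudes $a_j,b_j$, supported in $\operatorname{supp}\beta_j$, such that
\begin{align}\label{eq:amp}
\lambda_j^2(\rho a_j+\brho b_j)+\Lambda^{-1}\bu\cdot\nabla(\lambda_jb_j)=0,\qquad a_jb_j=-\rho\beta_j^2.
\end{align}
The first equation defines $a_j$ in terms of $b_j$. For $j\ge1$, the second holds with $b_j=\rho\brho^{-1/2}\beta_j$. For $j=0$, it is a linear equation for $\zeta=(\lambda_0b_0)^2$, namely
\[
\brho\zeta+(2\Lambda\lambda_0)^{-1}\bu\cdot\nabla\zeta=(\rho\lambda_0\beta_0)^2.
\]
If $X_t$ is the flow of $\bu/\lambda_0$, a solution is
\[
\zeta=\int_0^\infty e^{-\brho t}(\rho\lambda_0\beta_0)^2\circ X_{-t/(2\Lambda)}\,dt.
\]
It is bounded below by a positive constant.

The level curves of $\theta_0$ are closed. Near each of them $\bu=U(\theta_0)T_0$ for some function $U$, because $\bu$ is divergence-free and parallel to $T_0$. With a suitable angle variable $\alpha$ along these curves, $X_t$ is therefore $(\alpha,\theta_0)\mapsto(\alpha+t\omega(\theta_0),\theta_0)$, and its derivatives grow at most polynomially in $t$. Consequently all $a_j,b_j$ are bounded in every $C^n$, uniformly in $\Lambda\ge1$.

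Now define
\[
\psi_w=\nu^{1/2}K^{-1}\sum_jb_j\cos K\theta_j,\qquad w=Q_{cK}\nabla^\perp\psi_w.
\]
By Lemma \ref{lem:osc}, $w-\nabla^\perp\psi_w$ is smaller than any power of $K^{-1}$ in every $C^n$. In particular,
\begin{align}\label{eq:w}
\Big|w+\nu^{1/2}\sum_jb_jT_j\sin K\theta_j\Big|_\infty\le C\nu^{1/2}K^{-1},\qquad|\nabla^nw|_\infty\le C_n\nu^{1/2}K^n.
\end{align}

\begin{Lem}\label{lem:approx}
There are real functions $a_j'$ and complex functions $\gamma_\phi$, bounded in every $C^n$, such that for
\[
\psi_1=\nu^{1/2}K^{-1}\re\sum_j\Big(a_j+\frac{a_j'}{iK}\Big)e^{iK\theta_j},\qquad\psi_2=K^{-3}\re\sum_{\phi\text{ secondary}}\gamma_\phi e^{iK\phi},
\]
and $m_0=\bu+\nabla^\perp(\psi_1+\psi_2)$, the residual $\mathsf R=\rho\nu Am_0+DB(w)m_0+\brho\nu Aw$ satisfies
\begin{align}\label{est:res}
\|\mathsf R\|_{n-1}\le C_n\nu\eps K^{n-1},\qquad n=0,1,2,\dots
\end{align}
\end{Lem}

\begin{proof}
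We may replace $w$ by $\nabla^\perp\psi_w$. Then
\[
\curl\mathsf R=-\nu\Delta^2\big(\rho(\bar\psi+\psi_1+\psi_2)+\brho\psi_w\big)+J(\psi_w,\bar\psi+\psi_1+\psi_2),
\]
and we must estimate this in $H^{n-2}$. By Lemma \ref{lem:osc}, an oscillatory term satisfies the required bound if its amplitude is $O(\nu^{3/2}K)$ together with all derivatives. We divide the terms into four groups.

\emph{Terms linear in the first-order waves.} Fix $j$, drop the index, and put $\kappa=iK$. There are differential operators $D_i,J_i$ with real coefficients such that
\[
\Delta^2(he^{\kappa\theta})=e^{\kappa\theta}\sum_{i\le4}\kappa^iD_ih,\qquad J(he^{\kappa\theta},\bar\psi)=e^{\kappa\theta}\sum_{i\le2}\kappa^iJ_ih.
\]
Here $D_4h=\lambda^2h$ and $J_2h=\bu\cdot\nabla(\lambda h)$. The second sum has no cubic term because $\bu\cdot\nabla\theta=0$. Since $-\nu\kappa^2=\Lambda$, the amplitude of $e^{\kappa\theta}$ in $-\nu\Delta^2(\rho\psi_1+\brho\psi_w)+J(\psi_w,\bar\psi)$ is
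\[
-\nu^{3/2}K^{-1}\Big[\sum_{i\le4}\kappa^iD_i(\rho a+\rho\kappa^{-1}a'+\brho b)+\Lambda^{-1}\sum_{i\le2}\kappa^{i+2}J_ib\Big].
\]
The coefficient of $\kappa^4$ vanishes by \eqref{eq:amp}. That of $\kappa^3$ vanishes if we define $a'$ by $\rho\lambda^2a'=-D_3(\rho a+\brho b)-\Lambda^{-1}J_1b$, and this $a'$ is real. The remaining amplitude is $O(\nu^{3/2}K)$.

\emph{Non-oscillatory terms.} The $j$-th waves in $\nabla^\perp\psi_w$ and $\nabla^\perp\psi_1$ are $\nu^{1/2}\re(Ye^{iK\theta_j})$ and $\nu^{1/2}\re(Y'e^{iK\theta_j})$, where
\[
Y=ib_jT_j+K^{-1}\nabla^\perp b_j,\qquad Y'=ia_jT_j+K^{-1}(a_j'T_j+\nabla^\perp a_j)+O(K^{-2}).
\]
The term of order $K^{-1}$ in $Y\otimes\overline{Y'}$ is purely imaginary. The non-oscillatory part of $DB(\nabla^\perp\psi_w)\nabla^\perp\psi_1$ is therefore
\[
\nu P_\sigma\nabla\cdot\sum_ja_jb_jT_j\otimes T_j+O(\nu K^{-2})=-\rho\nu A\bu+O(\nu K^{-2}),
\]
by \eqref{eq:amp} and Definition \ref{def:adm}(3). This cancels $\rho\nu A\bu$ up to an error satisfying \eqref{est:res}.

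\emph{Secondary phases.} By \eqref{eq:interact} and Definition \ref{def:adm}(2), the oscillatory part of $J(\psi_w,\psi_1)$ is $\nu K\re\sum_\phi g_\phi e^{iK\phi}$, with $g_\phi$ bounded in every $C^n$. Choose $\gamma_\phi=g_\phi/(\rho|\nabla\phi|^4)$. Then $-\rho\nu\Delta^2\psi_2$ cancels this part up to amplitudes $O(\nu)$, and $\nu\le\nu^{3/2}K$.

\emph{The term $J(\psi_w,\psi_2)$.} By the first line of \eqref{eq:DB}, its $H^{n-2}$ norm is at most $C\nu^{1/2}K^{n-2}=C\nu\Lambda^{-1/2}K^{n-1}$. This suffices when $\bu$ is not simple. When $\bu$ is simple, only the phases $\theta_0$ and $3\theta_0$ occur, and \eqref{eq:interact} shows that their amplitudes are $O(\nu^{1/2}K^{-1})$. Since $\nu^{1/2}K^{-1}\le\nu^{3/2}K$, the proof is complete.
\end{proof}

\subsection{Removal of the residual}
The operator $L=\rho\nu A+DB(w)$ is not a small perturbation of $\rho\nu A$, because $w$ has size $\nu^{1/2}$. A single corrector nevertheless suffices to construct a right inverse.

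\begin{Lem}\label{lem:inverse}
There is $\Lambda_0\geq1$ such that, if $\Lambda\ge\Lambda_0$, then for every $g\in V^*$ the equation $Le=g$ has a solution $e\in V$ with $|e|\le C\nu^{-1}\|g\|_*$.
\end{Lem}

\begin{proof}
Let $\ph=(\rho\nu A)^{-1}g$ and $\ph_0=P_{cK}\ph$. Define
\[
h_j=\lambda_j^{-1}b_j\,\ph_0\cdot\nabla\theta_j,\qquad\ph_1=\frac1{\rho\nu^{1/2}K^2}\nabla^\perp\sum_jh_j\sin K\theta_j.
\]
We write $\simeq$ for equality up to gradients and errors of $H^{-1}$ norm at most $C\nu^{1/2}K^{-1}\|\ph\|$.

We have $|\ph-\ph_0|\le CK^{-1}\|\ph\|$, and $\|\ph_0\|_i\le CK^{i-1}\|\ph\|$ for $i\ge1$. By \eqref{eq:DB}, \eqref{eq:w}, and Lemma \ref{lem:osc}(2),
\begin{align*}
DB(w)\ph&\simeq-\nu^{1/2}\nabla\cdot\sum_jb_j(T_j\otimes\ph_0+\ph_0\otimes T_j)\sin K\theta_j\\
&\simeq-\nu^{1/2}K\sum_j\lambda_jh_jT_j\cos K\theta_j\ \simeq\ -\rho\nu A\ph_1.
\end{align*}
In the last two steps, we retained only the terms in which every derivative falls on the oscillating factor.

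Next, $\ph_1$ differs from $\rho^{-1}\Lambda^{-1/2}\sum_lh_lT_l\cos K\theta_l$ by at most $CK^{-1}\|\ph\|$ in $L^2$. Hence
\[
DB(w)\ph_1\simeq-\frac{\nu^{1/2}}{\rho\Lambda^{1/2}}\nabla\cdot\sum_{j,l}b_jh_l\,(T_j\otimes T_l+T_l\otimes T_j)\sin K\theta_j\cos K\theta_l.
\]
Each product of a sine and a cosine contains only secondary phases $\phi=\theta_j\pm\theta_l$; there is no non-oscillatory term. For such a phase,
\[
\nabla^\perp\phi\cdot(T_j\otimes T_l+T_l\otimes T_j)\nabla\phi=(T_l\cdot\nabla\theta_j)\left(|T_j|^2-|T_l|^2\right)=0.
\]
Thus, when the divergence falls on $e^{iK\phi}$, it produces a term $h\nabla e^{iK\phi}$, where the scalar $h$ is linear in $\ph_0$ with smooth coefficients. Up to a gradient, this equals $-e^{iK\phi}\nabla h$. Lemma \ref{lem:osc}(2) now gives $DB(w)\ph_1\simeq0$.

Altogether,
\[
\|L(\ph+\ph_1)-g\|_*\le C\nu^{1/2}K^{-1}\|\ph\|\le C\Lambda^{-1/2}\|g\|_*.
\]
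The linear map $g\mapsto\ph+\ph_1$ is bounded from $V^*$ to $V$, and $|\ph+\ph_1|\le C\nu^{-1}\|g\|_*$. For large $\Lambda_0$, a Neumann series completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pair}]
Solve $Le=-\mathsf R$ by Lemma \ref{lem:inverse}. By \eqref{est:res}, $|e|\le C\eps K^{-1}$. The equation and \eqref{eq:w} give
\[
\rho\nu\|e\|_{n+1}\le\|\mathsf R\|_{n-1}+C_n\nu^{1/2}\sum_{i\le n}K^{n-i}\|e\|_i.
\]
Since $\nu^{-1/2}\le K$, induction yields $\|e\|_n\le C_n\eps K^{n-1}$ for all $n\ge0$.

The field $m=m_0+e$ solves \eqref{eq:pair}. Hence $u=m-w/2$ and $v=m+w/2$ are smooth stationary solutions for $f=\nu Au+B(u,u)$, and $P_{cK}(v-u)=0$. Write
\[
u=\bu+q+e',\qquad q=-\nu^{1/2}\sum_j(a_j-b_j/2)T_j\sin K\theta_j.
\]
Then $\|e'\|_n\le C_n\eps K^{n-1}$, which gives $|u-\bu|\le C\nu^{1/2}$. By Agmon's inequality, $|\nabla^nu|_\infty\le C_nK^n$.

Apart from $\nu A\bu=O(\nu)$, the terms of $f-B(\bu,\bu)$ obey the following bounds in $H^n$:
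\begin{align*}
\nu Aq&=O(\nu^{3/2}K^{n+2}),&\nu Ae',\ q\cdot\nabla q&=O(\nu K^{n+1}),\\
\bu\cdot\nabla q,\ q\cdot\nabla\bu&=O(\nu^{1/2}K^n),&u\cdot\nabla e',\ e'\cdot\nabla(\bu+q)&=O(\eps K^n).
\end{align*}
The bound on $\bu\cdot\nabla q$ uses $\bu\cdot\nabla\theta_j=0$. Since $\nu^{1/2}\le\nu K\le\nu^{3/2}K^2$, this proves the estimate on $f$ for integer $s$. The other cases follow by interpolation.
\end{proof}

\subsection{Existence of admissible flows}
Our building blocks have streamlines that are translates of a monotone graph. Let $g(x)>0$ be smooth, non-constant, and $X$-periodic, with mean $n$. On the cylinder $\RR^2/\ZZ(X,nX)$, put
\[
\theta=y-\int^xg,\qquad W=-\nabla^\perp\theta=(1,g).
\]
Denoting by subscripts the derivatives in the coordinates $(x,\theta)$, we have
\begin{align}\label{eq:coords}
\nabla\cdot(aW\otimes W)=\big(a_x,(ga)_x\big),\qquad\nabla\pi=(\pi_x-g\pi_\theta,\pi_\theta).
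\end{align}
In particular, $\bu=U(\theta)W$ satisfies $\bu\cdot\nabla\bu=(0,U(\theta)^2g')$. Also, the positive function $a=1/g$ produces a pure gradient.

\begin{Lem}\label{lem:simple}
There is a simple admissible flow with $B(\bu,\bu)\ne0$.
\end{Lem}

\begin{proof}
Take $g=2+t\cos x$ with $t>0$ small, so that $\theta_0=\theta$ is a phase on $\TT^2$. Let $\bu=\nabla^\perp\cos\theta$. The $y$-average of $B(\bu,\bu)$ is $(0,g'/2)\ne0$.

For periodic $\beta(x)$, \eqref{eq:coords} gives
\[
\curl\nabla\cdot\big(g^{-1}\beta e^{i\theta}\,W\otimes W\big)=e^{i\theta}\mathcal L_t\beta,\qquad\mathcal L_t\beta=\beta''-ig\beta'-i(\beta/g)'.
\]
Since $\mathcal L_0e^{ikx}=k(\frac52-k)e^{ikx}$, the operator $\mathcal L_0$ is invertible on mean-free functions. For small $t$, the mean-free part of the equation $\mathcal L_t\beta=0$ therefore forces $\beta$ to be a multiple of
\[
\beta_t=1+t\left(\tfrac1{12}e^{ix}+\tfrac1{28}e^{-ix}\right)+O(t^2).
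\]
The mean of $\mathcal L_t\beta_t$ equals the mean of $-it\beta_t'\cos x$, which is $t^2/42+O(t^3)$. Thus $\mathcal L_t$ is injective. Being elliptic of index zero, it is invertible.

The function $e^{-i\theta}\Delta^2e^{i\theta}$ depends only on $x$, so we may solve $\mathcal L_t\beta=-e^{-i\theta}\Delta^2e^{i\theta}$. Then Definition \ref{def:adm}(3) holds with $\beta_0^2=(C+\re(\beta e^{i\theta}))/g$, which is positive for large $C$.
\end{proof}

To reach an arbitrary force, we place many thin jets of this type side by side, separated by strips of fluid at rest. Each jet is handled by the following lemma.

\begin{Lem}\label{lem:jet}
Let $\bu=U(\theta)W$ on the cylinder, with $U$ smooth, and fix a compact subset. For every sufficiently large $Q$ there are smooth $a,\pi$, with $a>0$ on that subset, such that
\begin{align}\label{def:Sigma}
\Sigma=aW\otimes W+\pi I+2\nabla^s\bu
\end{align}
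is divergence-free and has flux $\int_0^X\Sigma\nabla\theta\,dx=(0,-Q)$ across the level curves of $\theta$.
\end{Lem}

\begin{proof}
We must solve $\nabla\cdot(aW\otimes W)+\nabla\pi=(h_1,h_2):=-\Delta\bu$. Put
\[
\gamma=(1+g^2)^{-1/2},\qquad\omega=g\gamma,\qquad\alpha=a/\gamma,\qquad h=\gamma(h_1+gh_2).
\]
By \eqref{eq:coords}, the system is equivalent to
\begin{align}\label{eq:jet}
\alpha_x=h-\gamma\pi_x,\qquad\pi_\theta-\omega\gamma\pi_x=h_2-\omega h-\omega'\alpha.
\end{align}
The first equation has a periodic solution exactly when $\mathcal C(\theta):=\int_0^X(h+\gamma'\pi)\,dx$ vanishes.

Set $\alpha=\alpha_0(\theta)+\partial_x^{-1}(h-\gamma\pi_x)$, where $\partial_x^{-1}$ annihilates the mean, and substitute this into the second equation. Using that equation to compute $\mathcal C'(\theta)$, we find that the coefficient of $\alpha_0$ is
\[
-\int_0^X\gamma'\omega'\,dx=\int_0^Xg\,(g')^2\gamma^6\,dx>0.
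\]
So the requirement $\mathcal C'=0$ determines $\alpha_0$ as an affine functional of $\pi(\cdot,\theta)$, which is continuous on $L^2$ after an integration by parts. With this choice, the second equation in \eqref{eq:jet} is a linear transport equation for $\pi$, perturbed by an operator bounded on every $H^k$. It has a smooth solution for all $\theta$, for any smooth initial value. Since $\gamma'\not\equiv0$, the initial value can be chosen with $\mathcal C=0$. This solves \eqref{eq:jet}.

The flux does not depend on $\theta$, because $\Sigma$ is divergence-free. Adding a constant to $\pi$ changes it by a multiple of $(-n,1)$, so we may make its first component zero. Finally, we add $C$ times the homogeneous solution $(a,\pi)=(1/g,\,1/n-1/g)$. The flux of this solution is $(0,X/n-\int_0^Xg^{-1}dx)$, whose second component is negative by Jensen's inequality. Thus every large $Q$ is attained with a large $C$, and then $a>0$ on the compact subset.
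\end{proof}

\begin{Prop}\label{prop:dense}
The set $\{B(\bu,\bu):\bu\text{ admissible}\}$ is dense in $H$.
\end{Prop}

\begin{proof}
It suffices to approximate a trigonometric polynomial $f_0\in H$.

\emph{Step 1: the flow.} Choose a primitive $\ell\in\ZZ^2$ orthogonal to no frequency of $f_0$. Rotate the axes so that $2\pi\ell=(X,nX)$ with $X,n>0$, and so that no frequency of $f_0$ lies on the $y$-axis. Let $\vartheta=y-nx$. Cut along a closed line of direction $\ell$, the torus becomes the cylinder $x\in\RR/X\ZZ$, $0<\vartheta<\Theta$, where $\Theta=4\pi^2/X$.

Solving $\partial_x\Phi=\curl f_0$ mode by mode, we obtain $f_0=P_\sigma(0,\Phi)$, where $\Phi$ has zero mean on each line $\vartheta=\mathrm{const}$. Hence $\Phi$ can be approximated in $L^2$ by a finite sum
\[
\sum_iU_i(\vartheta)^2\phi_i''(x).
\]
Here the $\phi_i$ are smooth, non-constant, and $X$-periodic. The $U_i$ are smooth, have integral zero, and are supported in the interiors of disjoint closed intervals $I_i\subset(0,\Theta)$. Indeed, first approximate $\Phi$ by a step function of $\vartheta$, and then take $U_i$ close to $1$ on one half of $I_i$ and to $-1$ on the other. We call the strips $\{\vartheta\in I_i\}$ \emph{jets}, and the open strips of $\TT^2$ between them \emph{gaps}.

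Choose disjointly supported cut-offs $\chi_i\in C_c^\infty(0,\Theta)$ with $\chi_i=1$ near $I_i$. For small $t>0$, define
\[
\theta=\vartheta-t\sum_i\chi_i(\vartheta)\phi_i(x),\qquad W=-\nabla^\perp\theta,\qquad\bu=t^{-1/2}\sum_iU_i(\theta)W.
\]
Then $\bu\in V$ is supported in the jets, and $\theta_0=10\pi\theta/\Theta$ is a phase on $\TT^2$ with $\bu\cdot\nabla\theta_0=0$. Near the $i$-th jet we are in the setting of Lemma \ref{lem:jet}, with $g=n+t\phi_i'$. Consequently
\[
\bu\cdot\nabla\bu=\Big(0,\sum_iU_i(\theta)^2\phi_i''\Big)\longrightarrow\Big(0,\sum_iU_i(\vartheta)^2\phi_i''\Big)
\]
uniformly as $t\to0$. It remains to show that $\bu$ is admissible for small $t$.

\emph{Step 2: the stress.} Apply Lemma \ref{lem:jet} near each jet, with the same large $Q$. Extend $a$ and $\pi$ smoothly to $\TT^2$, keeping $a>0$, and define $\Sigma$ by \eqref{def:Sigma}. Then $h=-\nabla\cdot\Sigma$ is compactly supported in the gaps. Its integral over each gap vanishes, because the fluxes through the two boundary lines agree.

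It follows that $h=\nabla\cdot S$ for a smooth symmetric $S$ compactly supported in the gaps. To see this, take orthonormal coordinates $x_1$ along a gap and $x_2$ across it, and split $h=\bar h(x_2)+\tilde h$ with $\tilde h$ mean-free in $x_1$. Then set
\[
S_{22}=\int^{x_2}\bar h_2,\qquad S_{12}=\int^{x_2}\bar h_1+\partial_1^{-1}\tilde h_2,\qquad S_{11}=\partial_1^{-1}\tilde h_1-\partial_1^{-2}\partial_2\tilde h_2,
\]
where the integrals start at the edge of the gap. Since $\nabla\cdot(\Sigma+S)=0$, we have
\begin{align}\label{eq:stress}
A\bu=P_\sigma\nabla\cdot(aW\otimes W+S).
\end{align}
Define $\beta_0>0$ by $\beta_0^2T_0\otimes T_0=aW\otimes W$.

\emph{Step 3: the phases in a gap.} For $t=0$ we have $\nabla\theta_0=5\ell^\perp$. Let $k_1,\dots,k_4$ be the lattice vectors $3\ell^\perp\pm4\ell$ and $4\ell^\perp\pm3\ell$. They have length $5|\ell|$ and form two orthogonal pairs. No two of them are parallel, and none is parallel to $\ell$ or $\ell^\perp$.

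On the closure of a gap, solve the eikonal equation $|\nabla\theta_j|=|\nabla\theta_0|$ by characteristics, prescribing on one boundary line the values of the linear phase with gradient $k_j$. For $t=0$ that linear phase is a solution, and its characteristics cross the gap transversally. For small $t$ there is thus a smooth solution with $\nabla\theta_j$ uniformly close to $k_j$. Definition \ref{def:adm}(2) follows.

For $t=0$, the matrices $T_j\otimes T_j$, $1\le j\le4$, span the symmetric matrices and sum to a positive multiple of $I$. Hence, for small $t$ and then large $C$, we can write $S+CI=\sum_{j=1}^4\alpha_jT_j\otimes T_j$ on the gap, with smooth $\alpha_j>0$. Let $\chi$ be a cut-off supported in the gap and equal to one on the part of $\operatorname{supp}S$ lying there. With $\beta_j=\chi\alpha_j^{1/2}$, we obtain $\sum_{j=1}^4\beta_j^2T_j\otimes T_j=S+C\chi^2I$ on the gap. The last term contributes a gradient. Doing this in every gap turns \eqref{eq:stress} into Definition \ref{def:adm}(3).
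\end{proof}

\subsection{Main Theorem}

\begin{Thm}\label{thm:main}
Let $\rho>0$.
\begin{enumerate}
\item Let $f_0\in H$ and $0<r<|f_0|$. There are $c,C,\nu_0>0$, depending on $f_0,r,\rho$, such that the critical resolution \eqref{def:Nstar} satisfies
\[
c\,\nu^{-3/4}\le N_*(\nu)\le C\,\nu^{-3/4},\qquad0<\nu\le\nu_0.
\]
The lower bound is realized by smooth forces and smooth stationary solutions, whose common observations converge in $H$ to a nonzero field as $\nu\to0$.
\item Let $0\le s\le1$. There are $c,C,\nu_0>0$, depending on $s,\rho$, such that for each $\nu\le\nu_0$ there is a smooth steady force with $c\le F_*\le F_s\le C$ for which $\nu$ and $(1+\rho)\nu$ are $N$-indistinguishable with $N\ge c\nu^{-3/(4+2s)}$. Thus the power of $N$ in Theorem \ref{thm:upper} is optimal.
\end{enumerate}
\end{Thm}

\begin{proof}
(1) Choose $M$ with $|P_Mf_0|>r$. Every $f$ with $|f-f_0|\le r$ satisfies
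\[
(|P_Mf_0|-r)/M\le F_*\le F_0\le2|f_0|.
\]
For small $\nu$, Theorem \ref{thm:upper} with $s=0$ gives $\min\{1,\rho\}\nu\le CN^{-4/3}$. This is the upper bound.

By Proposition \ref{prop:dense}, there is an admissible $\bu$ with $|B(\bu,\bu)-f_0|<r/2$; in particular $\bu\ne0$. Apply Proposition \ref{prop:pair} with $K=\lfloor\eta\nu^{-3/4}\rfloor$, where $C_0\eta^2=r/4$. As $\nu\to0$, we have $\Lambda\to\infty$ and $\eps\to0$. For small $\nu$, the proposition therefore applies and gives $|f-f_0|\le r$, so that $N_*(\nu)\ge cK$. The observations $P_{cK}u$ converge to $\bu$.

(2) Take $\bu$ from Lemma \ref{lem:simple} and $K=\lceil\Lambda_0^{1/2}\nu^{-3/(4+2s)}\rceil$. Since $s\le1$, we have $\Lambda\ge\Lambda_0$. Since $\eps=\nu^{1/2}\le\nu^{3/2}K^2$, Proposition \ref{prop:pair} gives $F_s\le C$. As $\nu\to0$, we have $u\to\bu$ in $H$, and so $f=\nu Au+B(u,u)$ converges to $B(\bu,\bu)\ne0$ in distributions. Hence $F_*\ge c$ for small $\nu$.
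\end{proof}

\begin{Rmk}
The forces in the lower bounds depend on $\nu$, and we make no claim about the stability of the stationary solutions. The upper bound does not exclude indistinguishable viscosities whose ratio is close to one, and it does not provide an algorithm. We also leave open the optimal exponent for steady forces bounded in $H^s$ with $s>1$.
\end{Rmk}

\section{Finite Windows and Kolmogorov Forcing}\label{sect:window}

Both results of this section concern the estimator $\sfI/\sfD$, where $p=P_Nu$ and
\[
\sfD:=\int_0^\tau\|p\|^2\,dt,\qquad\sfI:=\int_0^\tau(f,p)\,dt+\frac12|p(0)|^2-\frac12|p(\tau)|^2.
\]
It is computed from the force and the observations alone. With $q=Q_Nu$, the energy balance reads
\begin{align}\label{eq:estimator}
\nu\sfD-\sfI=\int_0^\tau(f,q)\,dt+\frac12|q(0)|^2-\left(\frac12|q(\tau)|^2+\nu\int_0^\tau\|q\|^2\,dt\right).
\end{align}

\subsection{Smooth time-dependent forces}
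On a finite window, the unknown initial state can supply the waves that the force supplied in Section \ref{sect:sharp}.

\begin{Thm}\label{thm:window}
\leavevmode
\begin{enumerate}
\item Let $f\in L^\infty(0,\tau;V)$, and let $u$ be a strong solution with $\|u(0)\|+\int_0^\tau\|f\|\,dt\le M$ and $\sfD>0$. Then
\[
\left|\nu-\frac{\sfI}{\sfD}\right|\le\frac{3M^2}{2N^2\sfD}.
\]
\item For every $\rho>0$ and integer $n\ge1$ there are $c,C>0$ with the following property. For each $\nu\le1$ there are a time-dependent force $f$ and solutions $u,v$ on $[0,1]$, with viscosities $\nu$ and $(1+\rho)\nu$, such that $P_Nu=P_Nv$ for all $N\le\nu^{-1/2}$, and
\[
\sup_{0\le t\le1}\big(\|f\|_n+\|u\|_n+\|v\|\big)\le C,\qquad\int_0^1\|P_1u\|^2\,dt\ge c.
\]
\end{enumerate}
\end{Thm}

\begin{proof}
The enstrophy balance gives $\|u(t)\|^2+2\nu\int_0^t|Au|^2\le M^2$ for $t\le\tau$. Hence the first term on the right of \eqref{eq:estimator} has modulus at most $M^2N^{-2}$. The second term and the term in parentheses both lie in $[0,\frac12M^2N^{-2}]$. This proves (1). Part (2) is proved in Appendix \ref{sect:app}.
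\end{proof}

\subsection{Kolmogorov forcing}
For a force in one eigenspace of $A$, the injection rates of energy and enstrophy are proportional. Constantin, Foias, and Manley \cite{CFM} used this to constrain the energy spectrum. It has the following consequence here.

\begin{Prop}\label{prop:shell}
Let $f\ne0$ be steady with $Af=\lambda f$, and let $N^2>\lambda$. For every $\nu>0$ and every strong solution, all limit points of $\sfI/\sfD$ as $\tau\to\infty$ lie in $[\nu,\frac{N^2-1}{N^2-\lambda}\nu]$. In particular, $N$-indistinguishable viscosities $\nu<\hnu$ satisfy $\hnu/\nu\le\frac{N^2-1}{N^2-\lambda}$.
\end{Prop}

\begin{proof}
By \eqref{eq:balances}, $\int_0^\tau(|Au|^2-\lambda\|u\|^2)\,dt$ is bounded in $\tau$. Therefore
\[
(N^2-\lambda)\int_0^\tau\|q\|^2\,dt\le(\lambda-1)\sfD+O(1).
\]
If $\sfD$ were bounded, then $\int_0^\infty\|u\|^2\,dt$ would be finite, and testing \eqref{eq:nse} with $f$ and averaging would give $f=0$. Thus $\sfD\to\infty$. The first assertion follows from \eqref{eq:estimator}, since $(f,q)=0$. The second follows because indistinguishable solutions have the same $\sfI/\sfD$ for all $\tau$.
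\end{proof}

\appendix

\section{A priori estimates for the shear construction}\label{sect:app}

We prove Theorem \ref{thm:window}(2). Let $K=\lfloor\nu^{-1/2}\rfloor+1$, so that $1<\Lambda=\nu K^2\le4$. Let $\langle\cdot\rangle$ denote the average in $x$, and let $\Pi h=h-\langle h\rangle$. We seek
\[
u=(U(t,y),0),\qquad f=(U_t-\nu U_{yy},0),\qquad v=u+\nabla^\perp\psi,
\]
where $U$ is mean-free, $\psi$ is $2\pi/K$-periodic in $x$, and $\langle\psi\rangle=0$. Then $u$ solves \eqref{eq:nse}, and $P_Nu=P_Nv$ for $N<K$. With $\zeta=\Delta\psi$, the field $v$ solves \eqref{eq:nse} with viscosity $(1+\rho)\nu$ provided that
\begin{align}\label{eq:closed}
\rho\nu U_{yy}=-\partial_y\langle\psi_x\psi_y\rangle,\qquad\zeta_t+U\zeta_x+\Pi\{\psi,\zeta-U_y\}=(1+\rho)\nu\Delta\zeta.
\end{align}
The first equation determines $U$ from $\zeta$. The second is then a semilinear heat equation whose nonlinearity is a polynomial map from $H^m$ to $H^{m-1}$, where we fix $m=n+3$. It has a local smooth solution with the required symmetry, which persists as long as its $H^m$ norm is finite.

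To obtain bounds uniform in $K$, we use coordinates that follow the shear, as in \cite{BM}. Set
\[
\xi=K\Big(x-y-\int_0^tU\,dt'\Big),\qquad\gamma=\int_0^tU_y\,dt',\qquad\psi=K^{-2}\Psi(t,\xi,y),\qquad\zeta=Z(t,\xi,y).
\]
Then $\nabla=K\Gamma\tilde\nabla$, where
\[
\tilde\nabla=(\partial_\xi,\,K^{-1}\partial_y-\partial_\xi),\qquad\Gamma=\begin{pmatrix}1&0\\-\gamma&1\end{pmatrix}.
\]
With $Y=(\Gamma\tilde\nabla\Psi)^\perp$, the system \eqref{eq:closed} becomes
\begin{align}\label{eq:sheared}
\begin{split}
Z&=\tilde\nabla\cdot(\Gamma^T\Gamma\tilde\nabla\Psi),\qquad\rho\Lambda U_{yy}=\partial_y\langle Y_1Y_2\rangle,\\
Z_t&=\tilde\nabla\cdot\Big[(1+\rho)\Lambda\,\Gamma^T\Gamma\tilde\nabla Z-\Gamma^T\Pi\big((Z-U_y)Y\big)\Big].
\end{split}
\end{align}

Norms are now taken in the variables $(\xi,y)\in\TT^2$. The operator $\tilde\nabla$ has constant coefficients, $H^m$ is an algebra, and $\|h\|_m\le\|\tilde\nabla h\|_m$ whenever $\langle h\rangle=0$. Suppose that $\|\gamma\|_m+\|Z\|_m$ is below a small constant depending only on $m$ and $\rho$. Taking $H^m$ inner products in \eqref{eq:sheared} gives, in turn,
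\[
\|\tilde\nabla\Psi\|_m\le2\|Z\|_m,\qquad\|U_y\|_m\le C\|Z\|_m^2,\qquad\frac d{dt}\|Z\|_m^2\le-\|\tilde\nabla Z\|_m^2\le-\|Z\|_m^2.
\]
Take $\Psi(0)=\alpha(2+\cos y)^{1/2}\cos\xi$. These bounds yield $\|Z\|_m\le C\alpha e^{-t/2}$ and $\|\gamma\|_m\le C\alpha^2$. For a small $\alpha>0$ independent of $K$, the smallness assumption is therefore preserved, and the solution is global.

The last equation in \eqref{eq:sheared} gives $\|Z_t\|_{m-2}\le C$. Differentiating the first in time, and using $\gamma_t=U_y$, gives $\|\tilde\nabla\Psi_t\|_{m-2}\le C$. The second then gives $\|U_t\|_{m-1}\le C$. Thus $\|u\|_n+\|f\|_n\le C$, while $\|v-u\|=|Z|\le C$.

Finally, $\langle Y_1Y_2\rangle=\frac12\alpha^2(2+\cos y)$ at $t=0$, so that $U(0,y)=\frac{\alpha^2}{2\rho\Lambda}\sin y$. Together with the bound on $U_t$, this gives $\int_0^1\|P_1u\|^2\,dt\ge c$. \qed

\end{document}
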